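\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\range}{\operatorname{range}}

\title{Sparse-Group, Tree and Fused Lasso in Nearly Linear Time\\ via Layered Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse-Group Lasso (SGL), tree Lasso and fused Lasso each combine several sparsity-inducing regularizers. They are often fitted with far more features $p$ than samples $N$. Safe screening speeds them up in practice, but does not guarantee a speedup. We prove that all three models can be solved to high accuracy in $Np+N^{\omega}\sqrt p$ operations, up to logarithmic factors, where $\omega$ is the exponent of matrix multiplication. For $p\ge N^{2\omega-2}$ this is the time needed to read the data. Nothing is assumed about the conditioning of the design, the sparsity of the solution, the group sizes or the depth of the tree. The result extends to every sum of group norms and fusion penalties of bounded treewidth. Our method, LSC (\textbf{l}ayered \textbf{s}creening along the \textbf{c}entral path), applies more generally to linear programs with $n$ variables, $d$ dense constraints and any number of further constraints of small treewidth. It solves them in time $\Ot(nd+d^{\omega}\sqrt n)$. Nearly linear time was previously known for each kind of constraint separately.
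\end{abstract}

\section{Introduction}

Sparse-Group Lasso (SGL) \cite{FHT} selects groups of features and, at the same time, features inside the groups. Tree Lasso and fused Lasso likewise add several penalties to express a hierarchy or an ordering. In genomics and imaging, the number $p$ of features far exceeds the number $N$ of samples. A solver then spends most of its time sweeping over the $N\times p$ data matrix.

Safe screening \cite{EVR} avoids part of this work by discarding features that provably have zero coefficients. Wang and Ye \cite{WY14} brought it to multiple regularizers. Their rule TLFre decomposes the dual feasible set of SGL, and then tests first groups and then single features. They proposed to extend this layered approach to tree Lasso, fused Lasso and the $\ell_1$ SVM. Rules for trees \cite{WY15}, fusion penalties \cite{WFY} and overlapping groups \cite{BPL} followed, as did rules based on the duality gap \cite{NFGS}. A safe rule discards a feature only when the dual optimum is known to within that feature's slack. Reaching such accuracy is itself an optimization problem. The rules therefore leave a basic question open: \emph{can these models always be solved in about the time it takes to read the data?}

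The best bounds we know of fall short by a power of $N$. Cutting planes in the $N$-dimensional dual \cite{LSW} take $\Ot(N^2p)$ time. Linear programs with $n$ variables and $d$ constraints can be solved in time $\Ot(nd+d^{2.5})$ \cite{BLSS,BLL}. Liu, Peng, Tang, Weng and Yang \cite{LPT} allow convex blocks of constant size and obtain $\Ot(nd+d^6\sqrt n)$. This covers Lasso and groups of bounded size. However, their time grows polynomially with the block size, and a large group, a tree or a fusion penalty can tie all $p$ features into one block. Solvers for linear programs of treewidth $\tau$ accept such ties and run in time $\Ot(n\tau^2)$ \cite{DLY} or $\Ot(n\tau^{(\omega+1)/2})$ \cite{GS}. Dense data make $\tau$ at least $N-1$, so these bounds are never below order $N^{3/2}p$.

In this paper, we answer the question affirmatively for $p\ge N^{2\omega-2}$. It suffices that $p\ge N^{2.75}$, or $p\ge N^{2.5+o(1)}$ by the recent bound of \cite{OAI}. Our bound improves on that of \cite{GS} as soon as $p>N^{\omega-1}$.

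The difficulty is that fast solvers for dense constraints update only a random sample of the variables. Such an update violates the $\Theta(p)$ constraints that describe the regularizer. We sample instead in a multi-layer orthonormal basis in which all of those constraints are preserved exactly, and we maintain this basis as the iterate moves. Two screening rules then decide which basis vectors and which subtrees may be skipped. We prove that the rules are safe with high probability, and that they skip almost everything on every instance.

Several ingredients are borrowed. The potential function and the idea of a sampled Newton step are from \cite{CLS}. Correcting the resulting infeasibility in the next step is from \cite{BLN}. Trees of sketches and implicit multiscale iterates appear in \cite{BLL,DLY}, and our basis is an orthogonal form of nested dissection \cite{George}. When each local constraint lies in its own block of constant size, \cite{JLSZ} also samples while keeping those constraints exact.

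Section~\ref{sec:basics} states the results. Section~\ref{sec:decomp} constructs the basis and reduces the task to a recentering problem. Section~\ref{sec:rules} solves that problem with the screening rules. Section~\ref{sec:models} returns to the regression models.

\medskip\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|u\|_M^2=u^TMu$. Products, quotients and functions of vectors act coordinatewise. For subspaces $\mathcal Y\subseteq\mathcal Z$, the orthogonal complement of $\mathcal Y$ in $\mathcal Z$ is $\mathcal Z\ominus\mathcal Y$. We fix $\omega>2$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Time counts exact operations on real numbers, including elementary functions and uniform or Gaussian draws.

\section{Basics and Motivation}\label{sec:basics}

Let $X\in\R^{N\times p}$ and $y\in\R^N$, with $N\le p$. For disjoint groups of sizes $n_g$, SGL is the problem
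\begin{equation}\label{eq:sgl}
\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\Big(\alpha\sum\nolimits_g\sqrt{n_g}\|\beta_g\|+\|\beta\|_1\Big).
\end{equation}
We treat a wider class of penalties.

\begin{definition}
Take a forest of binary trees with weights $\lambda_v\ge0$ on its nodes. Each leaf $v$ has a vector $D_v\in\R^p$, and $\Omega_v(\beta)=|\langle D_v,\beta\rangle|$. Each node $v$ with children $v_1,v_2$ has an exponent $q_v\in\{1,2,\infty\}$, and $\Omega_v=\|(\Omega_{v_1},\Omega_{v_2})\|_{q_v}$. We call $\Omega=\sum_v\lambda_v\Omega_v$ a \emph{forest regularizer}. Its \emph{size} is $p$ plus the number of nodes. Its \emph{graph} is the forest, with an extra edge between any two leaves whose vectors have intersecting supports.
\end{definition}

The following examples all have size $O(p)$.
\begin{itemize}
\item SGL and tree Lasso of any depth use the leaves $|\beta_j|$, with weight zero on auxiliary nodes. Their graph is a forest.
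\item Fused Lasso uses the leaves $|\beta_j|$ and $|\beta_j-\beta_{j+1}|$. Its graph has treewidth at most $2$.
\item The sum of a fused Lasso and a tree Lasso with contiguous groups has treewidth at most $5$. A bag holds a node, its children, and the difference leaves at the two ends and the split point of its interval.
\item Trend filtering of fixed order and overlapping windows of fixed length have bounded treewidth.
\end{itemize}
We minimize
\begin{equation}\label{eq:P}
P(\beta)=\sum\nolimits_{k=1}^N\ell_k\big([y-X\beta]_k\big)+\Omega(\beta),
\end{equation}
where any chosen coefficients may be constrained to be nonnegative. Each $\ell_k(r)$ is either $r^2/2$ or $\max(ar,-a'r)$ with $a,a'\in[0,1]$. The second form includes the hinge, absolute and quantile losses.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a forest regularizer of size $m$, given with a tree decomposition of its graph that has $O(m)$ bags and width at most $\tau$, where $\tau\ge1$. Let $R\ge2$ bound the weights and the absolute entries of $X$, $y$, the $D_v$, and some minimizer $\beta^*$ of \eqref{eq:P}. For $\varepsilon\in(0,1)$, a randomized algorithm runs in time
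\[
\big(Nm+N^{\omega}\sqrt m\big)\,\big(\tau\log(mR/\varepsilon)\big)^{O(1)}
\]
and, with probability at least $9/10$, returns a feasible $\beta$ with $P(\beta)\le P(\beta^*)+\varepsilon$.
\end{theorem}

Keeping the best of several runs makes the failure probability exponentially small. For SGL the bound on $\beta^*$ is automatic, since $\|\beta^*\|_1\le\|y\|^2/(2\lambda)$. The term $Np$ is necessary when $X$ is given as an array, since $X$ may have a single nonzero entry that has to be found.

We will write \eqref{eq:P} as a linear program
\begin{equation}\label{eq:lp}
\min\{c^Tx:\ A^Tx=b,\ C^Tx=b',\ x\ge0\},\qquad A\in\R^{n\times d},
\end{equation}
with $n\ge2$ and $d\ge1$. The columns of $A$ are the dense constraints and hold the data. The columns of $C$ are the \emph{local} constraints and describe the regularizer.

\begin{definition}
A \emph{layout} of $C$ is a binary tree with leaves $1,\dots,n$. Let $\Lambda_v$ be the set of leaves below $v$. Each column of $C$ is \emph{assigned} to the lowest node $v$ for which $\Lambda_v$ contains its support. The layout has \emph{width} at most $\kappa$ if every path from the root to a leaf has at most $\kappa$ nodes and at most $\kappa$ assigned columns.
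\end{definition}

Local constraints of treewidth $\tau$ have a layout of width $O(\tau\log n)$; see Appendix~\ref{app}.

\begin{theorem}\label{thm:lp}
Suppose that $[A\ C]$ has linearly independent columns and that a layout of $C$ of width $\kappa$ is given. Let $U\ge2$ bound $\|c\|_\infty$ and the entries of all feasible points, and let a feasible $x^0\ge1/U$ be given. For $\varepsilon\in(0,1)$, put $L=\log(nU/\varepsilon)$. A randomized algorithm runs in time
\[
\big(nd+d^\omega\sqrt n\big)\,L\,(\kappa+\log L)^{O(1)}.
\]
With probability at least $9/10$, it returns a positive vector within $\ell_\infty$ distance $\varepsilon$ of a feasible point whose cost is within $\varepsilon$ of the optimum.
\end{theorem}

The dual feasible set of a sum of regularizers is a sum of convex sets. The multipliers of the local constraints specify how a point is split among the summands. Wang and Ye eliminate them for SGL by an explicit projection. We eliminate them from each Newton step by an orthogonal decomposition, which exists for every layout.

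In Sections~\ref{sec:decomp} and~\ref{sec:rules}, $\Ot$ hides powers of $\kappa+\log L$. Note that $\kappa\ge\log_2n$.

\section{The Layered Decomposition of the Constraints}\label{sec:decomp}

Section~\ref{ssec:basis} constructs the basis. Section~\ref{ssec:motiv} poses the recentering problem and outlines our approach. Section~\ref{ssec:path} deduces Theorem~\ref{thm:lp} from its solution.

\subsection{An Orthonormal Basis via the Layout}\label{ssec:basis}

Fix a positive vector $\bar x$ and let $W=\operatorname{diag}(\bar x)$. For a node $v$, let $\mathcal Y_v$ be the span of the columns of $WC$ assigned to $v$ or its descendants. Let $\mathcal Z_v$ be the span of the restrictions to $\Lambda_v$ of all columns of $WC$. If $v$ has children $v_1,v_2$, put $\mathcal Y_v^-=\mathcal Y_{v_1}\oplus\mathcal Y_{v_2}$ and $\mathcal Z_v^+=\mathcal Z_{v_1}\oplus\mathcal Z_{v_2}$. For a leaf, put $\mathcal Y_v^-=\{0\}$ and $\mathcal Z_v^+=\R^{\Lambda_v}$. In both cases
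$\mathcal Y_v^-\subseteq\mathcal Y_v\subseteq\mathcal Z_v\subseteq\mathcal Z_v^+\subseteq\R^{\Lambda_v}$. Define
\[
\mathcal I_v=\mathcal Y_v\ominus\mathcal Y_v^-,\qquad
\mathcal E_v=\mathcal Z_v\ominus\mathcal Y_v,\qquad
\mathcal J_v=\mathcal Z_v^+\ominus\mathcal Z_v,\qquad
\mathcal F_v=\mathcal I_v\oplus\mathcal E_v\oplus\mathcal J_v.
\]

\begin{lemma}\label{lem:basis}
The following hold.
\begin{enumerate}
\item[(i)] $\R^n$ is the orthogonal sum of all the spaces $\mathcal I_v$ and $\mathcal J_v$, and $\bigoplus_v\mathcal I_v=\range(WC)$.
\item[(ii)] $\dim\mathcal F_v\le2\kappa$, and $\mathcal F_v=\mathcal E_{v_1}\oplus\mathcal E_{v_2}$ at internal nodes.
\item[(iii)] In time $\Ot(nd)$ we can compute implicit orthonormal bases of these spaces, together with their inner products with the columns of $WA$ and with a given vector $\bar f$. A change of $\bar x_j$ and $\bar f_j$ affects only the nodes on the path to leaf $j$ and costs $\Ot(d)$.
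\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, $\mathcal Y_v$ is the orthogonal sum of the $\mathcal I_u$ in the subtree of $v$, and $\R^{\Lambda_v}\ominus\mathcal Z_v$ is that of the $\mathcal J_u$. At the root, $\mathcal Y_v=\mathcal Z_v=\range(WC)$.

(ii) A column that meets $\Lambda_v$ is assigned either in the subtree of $v$ or to an ancestor. Hence $\dim\mathcal E_v\le\kappa$. At an internal node, $\mathcal F_v=\mathcal Z_v^+\ominus\mathcal Y_v^-=\mathcal E_{v_1}\oplus\mathcal E_{v_2}$.

(iii) Work upward from the leaves. The bases of $\mathcal E_{v_1}$ and $\mathcal E_{v_2}$ give coordinates on $\mathcal F_v$. The children supply the inner products of these basis vectors with $WA$, with $\bar f$, and with the columns of $WC$ assigned to $v$ or its ancestors. At a leaf these numbers are read from the input.

The projections onto $\mathcal F_v$ of the columns assigned to $v$ span $\mathcal I_v$. Together with those of the ancestors' columns, they span $\mathcal I_v\oplus\mathcal E_v$. Gram--Schmidt therefore gives an orthogonal matrix of order at most $2\kappa$ that expresses bases of $\mathcal I_v,\mathcal E_v,\mathcal J_v$ in these coordinates. We store it and apply it to the inner products. This costs $O(\kappa^2(d+\kappa))$ and uses only data from $\Lambda_v$.
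\end{proof}

Let $\phi_1,\dots,\phi_n$ be the resulting basis of $\R^n$, and let $v(i)$ be the node that owns $\phi_i$. Let $I$ and $J$ index the vectors from the spaces $\mathcal I_v$ and $\mathcal J_v$. For $i\in J$ put $a_i=A^TW\phi_i\in\R^d$, and define
\begin{equation}\label{eq:M}
M(\bar x)=\sum\nolimits_{i\in J}a_ia_i^T,\qquad\text{so that}\qquad
\theta^TM(\bar x)\theta=\min_u\|W(A\theta+Cu)\|^2.
\end{equation}
This matrix is positive definite. By the second formula, $x\le t\bar x$ implies $M(x)\preceq t^2M(\bar x)$. A sparse subspace embedding \cite{NN} of the vectors $a_i$ gives a matrix $\Mt$ with $\frac12M(\bar x)\preceq\Mt\preceq2M(\bar x)$, except with probability $\delta$, in time $(nd+d^\omega)\log^{O(1)}(n/\delta)$.

\subsection{Motivation of the Layered Screening Rules}\label{ssec:motiv}

With a sufficiently large absolute constant $c_0\ge1000$, set
\[
\gamma=10^{-3},\qquad K=\lceil c_0\log(2nL)\rceil,\qquad
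\eta=\frac1{20K},\qquad\zeta=\frac\eta{10},\qquad B=20\kappa^2K.
\]
We call an event \emph{rare} if its probability is at most $(nK)^{O(1)}e^{-\Omega(K)}$, with absolute implied constants.

\begin{definition}
A pair $(x,s)$ is \emph{$t$-centered} if $x>0$, $C^Tx=b'$, $\|xs-1\|_\infty\le t$, and the residual $e=b-A^Tx$ satisfies $\|e\|_{M(x)^{-1}}\le\eta/2$.
\end{definition}

\begin{theorem}\label{thm:recenter}
Given a $3\gamma$-centered pair, the procedure LSC of Section~\ref{ssec:lsc} returns a $\gamma$-centered pair, unless a rare failure occurs. It changes $s$ only by an element of $\range[A\ C]$. Its expected time until it returns or fails is $\Ot(nd+d^\omega\sqrt n)$.
\end{theorem}

LSC takes $\Ot(\sqrt n)$ Newton steps. It computes them from a stored pair $(\bar x,\bar s)$ that satisfies
\begin{equation}\label{eq:close}
\|x/\bar x-1\|_\infty\le\zeta,\qquad\|\bar x(s-\bar s)\|_\infty\le\zeta.
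\end{equation}
Let $\bar f=\sinh(K(\bar x\bar s-1))$ and $g_i=\langle\phi_i,\bar f\rangle$. Let $h=-\eta/\|\bar f\|$, or $h=0$ if $\bar f=0$. Write $M=M(\bar x)$. Given a matrix $\Mt$ with
\begin{equation}\label{eq:Mt}
0.95\,M\preceq\Mt\preceq1.05\,M,
\end{equation}
we put
\begin{equation}\label{eq:newton}
\theta=\Mt^{-1}\Big(h\sum_{i\in J}g_ia_i-e\Big),\qquad
(\xi_i,\sigma_i)=\begin{cases}(0,\ hg_i),&i\in I,\\
(hg_i-\langle a_i,\theta\rangle,\ \langle a_i,\theta\rangle),&i\in J.\end{cases}
\end{equation}
The Newton directions are $\delta^x=\sum_i\xi_i\phi_i$ and $\delta^s=\sum_i\sigma_i\phi_i$. They satisfy $\delta^x+\delta^s=h\bar f$.

Evaluating all of \eqref{eq:newton} once costs $nd$, which is our budget for all the steps together. We avoid this in three steps.
\begin{enumerate}
\item[\textbf{Step 1}.] We sample about $\sqrt n+d$ basis vectors without evaluating the others.
\item[\textbf{Step 2}.] We show that the sampled step makes as much progress as the full one, up to a constant factor.
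\item[\textbf{Step 3}.] We give rules that maintain \eqref{eq:close} while skipping the unsampled vectors and most subtrees.
\end{enumerate}

\subsection{From Centered Pairs to an Optimal Solution}\label{ssec:path}

\begin{proof}[Proof of Theorem~\ref{thm:lp}, given Theorem~\ref{thm:recenter}]
Let $(x,s)$ be a $\gamma$-centered pair, and take the basis for $\bar x=x$. Define
\begin{equation}\label{eq:repair}
x'=x\Big(1+\sum\nolimits_{i\in J}\langle a_i,M^{-1}e\rangle\phi_i\Big).
\end{equation}
Then $A^Tx'=b$ and $C^Tx'=b'$. The sum has norm $\|e\|_{M^{-1}}\le\eta/2$. Hence $x'$ is feasible, $x\le2x'\le2U$, and $s^Tx'\le2n$.

Start from $x=x^0$, $s=c^0:=1/x^0$ and $t=1$. Multiplying $s$ by $1\pm\gamma$ turns a $\gamma$-centered pair into a $3\gamma$-centered one. We repeatedly multiply $s$ and $t$ by $1-\gamma$ and recenter, until $t\le\gamma/(4U^2)$. Throughout, $s\in tc^0+\range[A\ C]$.

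Now add $t(c-c^0)$ to $s$. This changes $xs$ by at most $\gamma$, so we can recenter again, and from now on $s\in tc+\range[A\ C]$. We repeatedly multiply $s$ and $t$ by $1+\gamma$ and recenter, until $t\ge2n/\varepsilon$. Since $s>0$, any optimal $x^*$ satisfies
\[
c^T(x'-x^*)=s^T(x'-x^*)/t\le2n/t\le\varepsilon.
\]

To approximate $x'$, take $\frac12M\preceq\Mt\preceq2M$ and iterate $\theta\leftarrow\theta+\frac12\Mt^{-1}(e-M\theta)$ from zero. Each iteration costs $O(nd)$ and multiplies $\|\theta-M^{-1}e\|_M$ by at most $3/4$. After $O(L)$ iterations we use $\theta$ in place of $M^{-1}e$ in \eqref{eq:repair}, and evaluate the sum in one pass down the layout. The result is positive and within $\varepsilon$ of $x'$.

There are $O(L)$ calls to LSC. For large $c_0$, a failure occurs with probability at most $1/20$. Stopping at $20$ times the bound on the expected time loses at most another $1/20$.
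\end{proof}

\section{The Layered Screening Rules}\label{sec:rules}

The three subsections below carry out the three steps of Section~\ref{ssec:motiv}.

\subsection{Estimation of the Newton Step}

\begin{lemma}\label{lem:sampler}
Vectors $y_1,\dots,y_n\in\R^k$ can be stored in time $\Ot(nk)$ so that any one of them can be replaced in time $\Ot(k)$ and the following query is supported. Given a matrix $V$ with $\Ot(1)$ columns, put $w_i=\|V^Ty_i\|^2$. The query lists the nonzero values among independent counts $\chi_i\sim\operatorname{Poisson}(w_i)$, in expected time $\Ot(k(1+\sum_iw_i))$. Apart from a rare failure, this holds for $(nK)^{O(1)}$ queries, even if queries and replacements depend on earlier answers.
\end{lemma}

\begin{proof}
Place the indices at the leaves of a binary tree of height $H=\lceil\log_2n\rceil$. Draw independent Gaussian vectors $\Gamma_i\in\R^S$ with covariance $S^{-1}$ times the identity, where $S$ is a large multiple of $KH^2$. Each node $u$ stores $Y_u=\sum\Gamma_iy_i^T$, summed over the leaves below it.

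For fixed vectors and fixed $V$, the estimate $\hat w_u=\|Y_uV\|_F^2$ is a weighted sum of independent $\chi^2$ variables. Its mean is the sum $w_u$ of the $w_i$ below $u$, and each weight is at most $w_u/S$. Hence $|\hat w_u-w_u|\le w_u/(8H)$ for all $u$, except in a rare event.

Release $\operatorname{Poisson}(2\hat w_{\rm root})$ particles at the root. Each walks down, choosing children in proportion to their estimates. If the estimates are accurate, it reaches leaf $i$ with a probability $\pi_i\ge\frac34w_i/w_{\rm root}$, which is computed along the way. Thus $2\hat w_{\rm root}\pi_i\ge w_i$. Keep the particle with probability $w_i/(2\hat w_{\rm root}\pi_i)$. By Poisson thinning, the counts have exactly the required law, whatever the values of the $\Gamma_i$. Each particle costs $\Ot(k)$.

For adaptive inputs, consider an ideal run in which the answers have the required law and are independent of the $\Gamma_i$. The real run can be coupled to agree with it up to the first query with an inaccurate estimate. In the ideal run the inputs are independent of the $\Gamma_i$, so the occurrence of such a query is rare.
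\end{proof}

We store $y_i=(1,g_i,0,0)$ for $i\in I$ and $y_i=(1,0,g_i,a_i)$ for $i\in J$, as vectors in $\R^{d+3}$. The first use of the sampler is to update $\Mt$.

\begin{lemma}\label{lem:hess}
From a matrix $\Mt_0$ with $\frac14M\preceq\Mt_0\preceq4M$, we can compute a matrix $\Mt$ satisfying \eqref{eq:Mt} in expected time $\Ot(d^\omega)$, apart from a rare failure.
\end{lemma}

The proof uses the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. The form below follows by writing Poisson variables as limits of binomial ones.

\begin{lemma}\label{lem:bern}
Let $\chi_i\sim\operatorname{Poisson}(w_i)$ be independent. Let $Z_i$ be $d_1\times d_2$ matrices with $\|Z_i\|\le a$, such that $\sum_iw_iZ_iZ_i^T$ and $\sum_iw_iZ_i^TZ_i$ have norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum\nolimits_i(\chi_i-w_i)Z_i\Big\|>t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2at/3}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
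Factor $\Mt_0=GG^T$, and draw a $K\times d$ matrix $\Gamma$ with independent $\mathcal N(0,1/K)$ entries. Use Lemma~\ref{lem:sampler} with the rates $w_i=B\|\Gamma G^{-1}a_i\|^2$ on $J$ and zero on $I$. Return $\Mt=\sum_i(\chi_i/w_i)a_ia_i^T$, omitting zero vectors $a_i$.

Except in a rare event, every $w_i$ is within a factor $8$ of $B\|a_i\|^2_{M^{-1}}$. Then $\sum_iw_i\le8Bd$, which gives the time bound. Lemma~\ref{lem:bern} applies to $Z_i=M^{-1/2}a_ia_i^TM^{-1/2}/w_i$ with $a=v=8/B$ and $t=0.05$.
\end{proof}

The second use is to sample the step itself, with the rates
\begin{equation}\label{eq:rates}
w_i=B\Big(\frac{(\sqrt n+d)(\xi_i^2+\sigma_i^2)}{\eta^2}+\frac1{\sqrt n}\Big).
\end{equation}
These have the form $\|V^Ty_i\|^2$ for a matrix $V$ with three columns. They satisfy
\begin{equation}\label{eq:ratebounds}
|\xi_i|,\,|\sigma_i|\le\frac{\eta w_i}{2B},\qquad\frac{\xi_i^2}{w_i}\le\frac{\eta^2}{B(\sqrt n+d)},
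\end{equation}
where the first bound is the inequality of arithmetic and geometric means. With independent $\chi_i\sim\operatorname{Poisson}(w_i)$, the next pair is
\begin{equation}\label{eq:step}
x^+=x+\bar x\sum\nolimits_i\frac{\chi_i\xi_i}{w_i}\,\phi_i,\qquad s^+=s+\delta^s/\bar x.
\end{equation}
The update of $s$ is exact. It will be carried out implicitly.

\subsection{The Progress of a Sampled Step}

Let $z=xs-1$, $z^+=x^+s^+-1$, and $\Psi(z)=\sum_j\cosh(Kz_j)$. Put $\rho=1/(20\sqrt n)$.

\begin{lemma}\label{lem:step}
Suppose that $(x,s)$ is $4\gamma$-centered and that \eqref{eq:close} and \eqref{eq:Mt} hold. Then:
\begin{enumerate}
\item[(i)] $C^Tx^+=b'$ and $s^+-s\in\range[A\ C]$. Also $\|\delta^x\|,\|\delta^s\|\le4\eta$, so $\sum_iw_i=\Ot(\sqrt n+d)$.
\item[(ii)] Except in a rare event, $\|x^+/\bar x-1\|_\infty\le6\eta$ and $\|b-A^Tx^+\|_{M(x^+)^{-1}}\le\eta/2$.
\item[(iii)] $\E\Psi(z^+)\le(1-\rho/2)\Psi(z)+\rho n$.
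\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\xi_i=0$ on $I$ and $C^TW\phi_i=0$ on $J$, so $C^Tx^+=b'$. The vector $\delta^s-WA\theta$ is orthogonal to every $\phi_i$ with $i\in J$, so it lies in $\range(WC)$. This proves the second claim.

By \eqref{eq:M} and \eqref{eq:close}, $\|e\|_{M^{-1}}\le\eta$. Also $\|h\sum_Jg_ia_i\|_{M^{-1}}\le|h|\,\|\bar f\|\le\eta$. Hence $\|\theta\|_M\le2\eta/0.95\le2.2\eta$. Since $\sum_J\langle a_i,\theta\rangle^2=\|\theta\|_M^2$, both norm bounds follow.

(ii) Let $\nu=\sum_i(\chi_i-w_i)(\xi_i/w_i)\phi_i$, so that $x^+=x+\bar x(\delta^x+\nu)$. By \eqref{eq:ratebounds} and orthonormality, Lemma~\ref{lem:bern} applies to each coordinate of $\nu$ with $a=\eta/(2B)$ and $v=\eta^2/B$. So $\|\nu\|_\infty>\eta$ is rare. This gives the first claim.

By \eqref{eq:newton}, the new residual is
\[
e^+=(M-\Mt)\theta-\sum\nolimits_{i\in J}(\chi_i-w_i)(\xi_i/w_i)a_i.
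\]
The first term has $M^{-1}$-norm at most $0.11\eta$. For the second, note that the numbers $\|a_i\|_{M^{-1}}^2$ are at most $1$ and sum to $d$. Lemma~\ref{lem:bern} thus applies with the same $a$ and $v$. It bounds the $M^{-1}$-norm of the second term by $\eta/4$, except in a rare event. Finally, $M(x^+)\succeq(1-6\eta)^2M$ and $0.36\eta/(1-6\eta)\le\eta/2$.

(iii) Expanding the product gives
\[
z^+=z+\mu+(\bar xs+\delta^s)\nu,\qquad\mu=(\bar xs+\delta^s)\delta^x+(x/\bar x)\delta^s.
\]
We have $\|\bar xs-1\|_\infty\le5\gamma$. Since $\delta^x+\delta^s=h\bar f$,
\[
\|\mu-h\bar f\|\le4\eta(5\gamma+4\eta+\zeta)\le\eta/10,\qquad\|\mu\|\le1.1\eta.
\]

We first bound $\Psi(z+\mu)$. Let $f=\sinh(Kz)$. By \eqref{eq:close}, $K\|xs-\bar x\bar s\|_\infty\le3K\zeta=0.015$. Therefore $|f_j-\bar f_j|\le\cosh(Kz_j)/40\le(|f_j|+1)/40$, and
\[
\langle f,h\bar f\rangle\le-\eta\big(\|f\|-2\|f-\bar f\|\big)\le-\eta\|f\|+\frac\eta{20}\big(\|f\|+\sqrt n\big).
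\]
Taylor's theorem, with $K\eta=1/20$ and $\cosh(Kz_j)\le\|f\|+1$, now gives
\begin{align*}
\Psi(z+\mu)-\Psi(z)&\le K\langle f,\mu\rangle+K^2(\|f\|+1)\|\mu\|^2\\
&\le K\eta\Big(-\|f\|+\frac{\|f\|+\sqrt n}{20}+\frac{\|f\|}{10}+\frac{\|f\|+1}{10}\Big)
\le K\eta\big(-0.75\|f\|+0.15\sqrt n\big).
\end{align*}
Since $\|f\|\ge(\Psi(z)-n)/\sqrt n$, we obtain
\begin{equation}\label{eq:drift}
\Psi(z+\mu)\le(1-0.75\rho)\Psi(z)+0.9\rho n.
\end{equation}

It remains to account for $\nu$. Let $|t|\le2K$ and $u_i=t\xi_i[\phi_i]_j/w_i$. By \eqref{eq:ratebounds}, $|u_i|\le1$ and
\[
\E\exp(t\nu_j)=\exp\sum\nolimits_iw_i(e^{u_i}-1-u_i)\le\exp\sum\nolimits_iw_iu_i^2\le\exp\frac{4K^2\eta^2}{B\sqrt n}\le1+\frac\rho4.
\]
The vector $\bar xs+\delta^s$ does not depend on the counts, and its entries lie in $[0,2]$. Hence $\E\Psi(z^+)\le(1+\rho/4)\Psi(z+\mu)$. With \eqref{eq:drift}, this proves (iii).
\end{proof}

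\subsection{The Proposed Screening Rules}\label{ssec:lsc}

We keep the current pair in the implicit form
\begin{equation}\label{eq:implicit}
x=\bar x\Big(1+\sum\nolimits_vp_v\Big),\qquad
s=\bar s+\Big(\sum\nolimits_vp'_v+\sum\nolimits_io_i\phi_i\Big)\Big/\bar x.
\end{equation}
Here $p_v,p'_v\in\mathcal F_v$ are changes that are \emph{pending} at node $v$, and each is stored by its at most $2\kappa$ coordinates. Put $\Delta_v=(\|p_v\|^2+\|p'_v\|^2)^{1/2}$.

The scalar $o_i$ is the sum of the coefficients $\sigma_i$ since $o_i$ was last reset. It is not stored. By \eqref{eq:newton}, $\sigma_i$ is a linear function of $(h,\theta)$. We keep the running sum of the vectors $(h,\theta)$, and for each $i$ the value of that function on the running sum at the last reset. Then $o_i$ can be computed in time $O(d)$.

We use three operations.
\begin{itemize}
\item \emph{Read $i$.} Add $o_i\phi_i$ to $p'_{v(i)}$ and reset $o_i$ to zero.
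\item \emph{Push $v$}, for an internal node. Restrict $p_v$ and $p'_v$ to the leaves of each child, add the restrictions to that child's pending vectors, and clear $p_v$ and $p'_v$. By Lemma~\ref{lem:basis}(ii), the restrictions lie in the right spaces.
\item \emph{Refresh $j$}, for a leaf. Walk from the root to $j$. At each node read all its basis vectors, and then push the node if it is internal. Set $\bar x_j=x_j$ and $\bar s_j=s_j$, and clear the pending vectors of the leaf. Recompute the path by Lemma~\ref{lem:basis}(iii), and update the sampler, $\|\bar f\|$ and $\sum_Jg_ia_i$. The new basis vectors reuse the freed indices and start with $o_i=0$.
\end{itemize}
Each operation costs $\Ot(d)$ and leaves $(x,s)$ unchanged. For a refresh, this is because every term that remains in \eqref{eq:implicit} belongs to a node off the path. Such a term vanishes at $j$, and the data of its node do not change.

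LSC starts with $(\bar x,\bar s)=(x,s)$ and all other terms of \eqref{eq:implicit} equal to zero. It builds the basis and the sampler, computes $e$, and obtains a first $\Mt$ from a subspace embedding. It then repeats the following $T=\lceil6K\gamma/\rho\rceil$ times.
\begin{enumerate}
\item[(a)] Update $\Mt$ by Lemma~\ref{lem:hess}. Compute $(h,\theta)$ and add it to the running sum. Draw the counts $\chi_i$ with the rates \eqref{eq:rates}.
\item[(b)] For each $i$ with $\chi_i>0$, read $i$. If $i\in J$, also add $(\chi_i\xi_i/w_i)\phi_i$ to $p_{v(i)}$ and subtract $(\chi_i\xi_i/w_i)a_i$ from $e$.
\item[(c)] While some node has $\Delta_v>\zeta/(2\kappa)$, push it if it is internal and refresh it if it is a leaf. Such nodes are kept in a list.
\end{enumerate}
Finally, it evaluates \eqref{eq:implicit} in one pass down the layout. Parts (a) and (b) perform exactly the step \eqref{eq:step}. All the savings come from two screening rules:
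\begin{align}
\chi_i=0\ &\Rightarrow\ \text{the coefficients of $\phi_i$ are not applied in (b)},\tag{S1}\label{S1}\\
\Delta_v\le\zeta/(2\kappa)\ &\Rightarrow\ \text{the changes pending at $v$ trigger no work in (c)}.\tag{S2}\label{S2}
\end{align}

\begin{lemma}\label{lem:rules}
Run LSC for as long as the hypotheses of Lemma~\ref{lem:step} and the bounds in its part (ii) hold. Then:
\begin{enumerate}
\item[(i)] The rules are safe: except in a rare event, \eqref{eq:close} holds after every step.
\item[(ii)] The expected total number of operations in (c) is $\Ot(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix an index $i$ and a starting step. Consider $\exp(\sum w_i)$, summed over the steps taken since then, times the indicator that $\chi_i=0$ in all of them. This is a nonnegative martingale of mean one. So the sum of the rates exceeds $K$ without $i$ being drawn with probability at most $e^{-K}$.

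Exclude these $nT$ events. By \eqref{eq:ratebounds}, after every step,
\[
|o_i|\le\frac{\eta K}{2B}=\frac\zeta{4\kappa^2}\qquad\text{for all }i.
\]
A coordinate $j$ lies below at most $\kappa$ nodes, which own at most $2\kappa^2$ basis vectors. Hence the last sum in \eqref{eq:implicit} is at most $\zeta/2$ in absolute value at $j$. After (c), the same is true of $\sum_vp_v$ and $\sum_vp'_v$. This gives \eqref{eq:close}.

(ii) Let $k_v\le\kappa$ be the number of nodes on a longest path from $v$ down to a leaf. Consider
\[
\Phi=\sum\nolimits_vk_v\sqrt{|\Lambda_v|}\,\Delta_v,
\]
which starts at zero. A push at $v$ hands the children parts of norms $\Delta',\Delta''$ with $\Delta'^2+\Delta''^2=\Delta_v^2$. By Cauchy--Schwarz, their terms grow by at most
\[
(k_v-1)\Big(\sqrt{|\Lambda_{v_1}|}\,\Delta'+\sqrt{|\Lambda_{v_2}|}\,\Delta''\Big)\le(k_v-1)\sqrt{|\Lambda_v|}\,\Delta_v.
\]
So a push lowers $\Phi$ by at least $\Delta_v$. Apart from its reads, a refresh removes the term of its leaf and does not increase the sum of the other terms. Thus each operation in (c) lowers $\Phi$ by at least $\zeta/(2\kappa)$, if reads are counted separately.

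Only reads and the additions in (b) raise $\Phi$. We have $\E|\chi_i\xi_i/w_i|=|\xi_i|$. Each coefficient $\sigma_i$ enters at most one read, and a basis vector is read before it is replaced. The expected increase caused by one step is therefore at most
\[
\kappa\sum\nolimits_i\sqrt{|\Lambda_{v(i)}|}\,\big(|\xi_i|+|\sigma_i|\big)\le\kappa\sqrt{2\kappa^2n}\cdot8\eta.
\]
Here we used $\sum_i|\Lambda_{v(i)}|\le2\kappa^2n$ and Lemma~\ref{lem:step}(i). Since $\Phi\ge0$, the expected number of operations is $O(\kappa^3T\sqrt n)=\Ot(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recenter}]
By the coupling in Lemma~\ref{lem:sampler}, we may treat the counts as exactly Poisson. Declare a failure at the first of the following events:
\begin{itemize}
\item the initial embedding is inaccurate;
\item a rare event of Lemma~\ref{lem:sampler}, \ref{lem:hess}, \ref{lem:step}(ii) or \ref{lem:rules}(i) occurs;
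\item $\|z\|_\infty>4\gamma$ after some step, or $\|z\|_\infty>\gamma$ after the last.
\end{itemize}
Before a failure, the pair is $4\gamma$-centered and \eqref{eq:close} holds. Each step changes $\bar x$ by a factor in $[0.99,1.01]$, so the previous $\Mt$ is a valid input to Lemma~\ref{lem:hess}. Hence all the lemmas apply at the next step.

The first two kinds of failure are rare. For the third, let $\Psi_t$ be the potential after step $t$, set to zero if a failure occurred before the counts of that step were drawn. We have $\Psi_0\le ne^{3K\gamma}$, so Lemma~\ref{lem:step}(iii) gives
\[
\E\Psi_t\le(1-\rho/2)^t\,ne^{3K\gamma}+2n.
\]
This is at most $3ne^{3K\gamma}$ for all $t$, and at most $3n$ for $t=T$. Since $\Psi(z)\ge\frac12\exp(K\|z\|_\infty)$, each failure of the third kind has probability at most $6ne^{-K\gamma}$. So it is rare as well. Without a failure, the output has the required properties.

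Initialization and output cost $\Ot(nd+d^\omega)$. Parts (a) and (b) cost $\Ot(d\sqrt n+d^\omega)$ per step in expectation, and $T=\Ot(\sqrt n)$. By Lemma~\ref{lem:rules}(ii), part (c) has expected total cost $\Ot(nd)$.
\end{proof}

\section{Application to Models with Multiple Regularizers}\label{sec:models}

Section~\ref{ssec:reduce} proves Theorem~\ref{thm:main}. Section~\ref{ssec:safe} derives a guarantee for the tests of TLFre.

\subsection{The Linear Program of a Forest Regularizer}\label{ssec:reduce}

We replace the Euclidean norm and the square by folding constructions. The first is due to Ben-Tal and Nemirovski \cite{BN}. The second is a form of the sawtooth approximation in \cite{Yar}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be an integer that is a sufficiently large multiple of $\log(mR/\varepsilon)$. The variables are $\beta$, a residual $r$ with $X\beta+r=y$, one variable $t_v$ for each node, and the auxiliary variables below. An inequality $u\ge|\cdot|$ stands for two linear inequalities.

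\emph{The regularizer.} At a leaf, require $t_v\ge|\langle D_v,\beta\rangle|$. If $q_v=1$, require $t_v\ge t_{v_1}+t_{v_2}$. If $q_v=\infty$, require $t_v\ge t_{v_1}$ and $t_v\ge t_{v_2}$. If $q_v=2$, let $(u_0,u_0')=(t_{v_1},t_{v_2})$ and $\psi_k=\pi/2^{k+1}$. Require $t_v\ge u_Q+u'_Q$ and, for $1\le k\le Q$,
\[
u_k\ge|u_{k-1}\cos\psi_k+u'_{k-1}\sin\psi_k|,\qquad
u'_k\ge|u'_{k-1}\cos\psi_k-u_{k-1}\sin\psi_k|.
\]
The norm of $(u_k,u_k')$ cannot decrease with $k$. Hence every feasible point has $t_v\ge\Omega_v(\beta)$ for all $v$. If each variable equals its largest lower bound, the norm is constant and the polar angle of $(u_k,u_k')$ lies in $[0,\psi_k]$. In that case $t_v\le(1+2^{1-Q})^m\,\Omega_v(\beta)$. The regularizer contributes the cost $\sum_v\lambda_vt_v$.

\emph{The loss.} A piecewise linear loss needs one variable and two inequalities. For a squared loss with residual $r_l$, let $h_k=2pR^2\,2^{-k}$. With new variables, require
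\[
u_0\ge|r_l|,\qquad u_k\ge|u_{k-1}-h_k|\quad(1\le k\le Q),\qquad u_Q\le2h_Q,
\]
and charge $\sum_{k=1}^Q(h_ku_{k-1}-h_k^2/2)$. Since $u_{k-1}^2\le u_k^2+2h_ku_{k-1}-h_k^2$, the charge is at least $r_l^2/2-2h_Q^2$. If $|r_l|\le h_0$ and the lower bounds are tight, then $u_k\le h_k$ and the charge is at most $r_l^2/2$.

By the choice of $Q$, every feasible point has cost at least $P(\beta)-\varepsilon/4$. The tight point built from $\beta^*$ has cost at most $P(\beta^*)+\varepsilon/4$.

\emph{A starting point.} Put every $\beta_j=1$ and $r=y-X\beta$. In order, set every other variable to its largest lower bound plus $\epsilon_0=2^{-Q}/(Q+1)$. For a squared loss, induction gives $u_k\le h_k+(k+1)\epsilon_0$. So every inequality has slack at least $\epsilon_0$.

The folding maps are nonexpansive, so every internal node has
\[
t_v\le(1+2^{1-Q})(t_{v_1}+t_{v_2})+(2Q+1)\epsilon_0.
\]
Thus the entries of this point, like those of the tight point, are at most $(mR)^{O(1)}$.

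\emph{Standard form.} Give each inequality its own slack variable. Write each variable without a sign constraint as a difference of two nonnegative variables, both at least $1$ at the starting point. Add the constraint that all variables, together with one further slack, sum to $U$. For a suitable $U=(mR/\varepsilon)^{O(1)}$, both points above remain feasible and the bounds required in Theorem~\ref{thm:lp} hold.

Let $A$ consist of this constraint and the $N$ equations $X\beta+r=y$. Let $C$ consist of the others. Then $d=N+1$ and $n=O(mQ)$. The columns are independent. In a vanishing combination, the last slack removes the sum constraint, the other slacks then remove $C$, and the residuals remove the data equations.

\emph{The layout.} Each node of the forest and each sample owns $O(Q)$ local constraints. Two local constraints share a variable only if their owners are equal or adjacent in the graph of $\Omega$. Replace each node in the given tree decomposition by its constraints, and add one bag per sample. The width is $O(\tau Q)$, so Lemma~\ref{lem:layout} gives a layout with $\kappa=O(\tau Q\log n)$.

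Finally, $P$ is $(mR/\varepsilon)^{O(1)}$-Lipschitz on $\{\|\beta\|_\infty\le2U\}$. It therefore suffices to apply Theorem~\ref{thm:lp} with accuracy $(\varepsilon/(mR))^{O(1)}$. The output is positive, so the sign constraints hold exactly.
\end{proof}

\subsection{Safe Screening for SGL at Any Resolution}\label{ssec:safe}

The rules \eqref{S1} and \eqref{S2} postpone work and are safe with high probability. They also lead to permanent and certified removal of features.

Let $\mathcal S_1$ be soft thresholding at level $1$. Let $X_g$ be the columns of group $g$, and $X^{(j)}$ the $j$th column. Wang and Ye \cite{WY14} show that $\theta$ is dual feasible for \eqref{eq:sgl} exactly when $\|\mathcal S_1(X_g^T\theta)\|\le\alpha\sqrt{n_g}$ for all $g$. They also show that the dual optimum $\theta^*=(y-X\beta^*)/\lambda$ satisfies
\begin{equation}\label{eq:wy}
\|\mathcal S_1(X_g^T\theta^*)\|<\alpha\sqrt{n_g}\Rightarrow\beta_g^*=0,\qquad
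|\langle X^{(j)},\theta^*\rangle|\le1\Rightarrow\beta_j^*=0.
\end{equation}

\begin{corollary}
Let $R\ge2$ bound $\lambda^{\pm1}$, $\alpha^{\pm1}$ and the absolute entries of $X$ and $y$, and let $\delta\in(0,1)$. There is a screening rule for \eqref{eq:sgl} with expected time $(Np+N^\omega\sqrt p)\log^{O(1)}(pR/\delta)$ that never discards an active feature. It discards every group and every feature that satisfies, respectively,
\[
\|\mathcal S_1(X_g^T\theta^*)\|+2\delta\|X_g\|_F<\alpha\sqrt{n_g},\qquad
|\langle X^{(j)},\theta^*\rangle|+2\delta\|X^{(j)}\|\le1.
\]
\end{corollary}

\begin{proof}
Compute $\beta$ by Theorem~\ref{thm:main}. Put $\theta_0=(y-X\beta)/\lambda$ and $\theta=\theta_0/t$, where
\[
t=\max\Big\{1,\ \max_g\frac{\|\mathcal S_1(X_g^T\theta_0)\|}{\alpha\sqrt{n_g}}\Big\}.
\]
Then $\theta$ is dual feasible. As in \cite{NFGS}, strong concavity of the dual gives
\[
\operatorname{gap}:=P(\beta)-\tfrac12\|y\|^2+\tfrac12\|y-\lambda\theta\|^2\ \ge\ \tfrac12\lambda^2\|\theta-\theta^*\|^2.
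\]

In a successful run, $\frac12\|X(\beta-\beta^*)\|^2\le P(\beta)-P(\beta^*)\le\varepsilon$. So $\|\theta_0-\theta^*\|\le\sqrt{2\varepsilon}/\lambda$. Since $\mathcal S_1$ is nonexpansive, $t-1\le\|X\|_F\|\theta_0-\theta^*\|/\alpha$. Hence $\operatorname{gap}\le(pR)^{O(1)}\sqrt\varepsilon$. For a suitable $\varepsilon=(\delta/(pR))^{O(1)}$, this is at most $\lambda^2\delta^2/2$.

Repeat until the gap is that small, which certifies $\|\theta-\theta^*\|\le\delta$. Now apply the tests \eqref{eq:wy} at $\theta$, adding $\delta\|X_g\|_F$ and $\delta\|X^{(j)}\|$ to their left sides. Both claims follow from the triangle inequality.
\end{proof}

\section{Conclusion}

We have shown that SGL, tree Lasso, fused Lasso and their sums of bounded treewidth can be solved to high accuracy in nearly linear time when $p\ge N^{2\omega-2}$. The loss may be squared, hinge or quantile. The proof rests on a layered orthonormal basis that lets one solver handle dense and local constraints together.

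The result is a complexity bound in exact arithmetic. Its logarithmic factors are large, and we report no experiments. We do not know how to reduce the term $N^\omega\sqrt p$ to $N^\omega$ for these models, how to replace $Np$ by the number of nonzero entries of $X$, or how to treat overlapping groups of large treewidth in nearly linear time.

{\small
\begin{thebibliography}{99}
\bibitem{BPL} Y. Bai, C. Poon, and J. Liang. Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697, 2026.
\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26, 2001.
\bibitem{BLL} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In \emph{STOC}, 2021.
\bibitem{BLN} J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. In \emph{FOCS}, 2020.
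\bibitem{BLSS} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.
\bibitem{CLS} M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. In \emph{STOC}, 2019.
\bibitem{DLY} S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In \emph{STOC}, 2021.
\bibitem{EVR} L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219, 2010.
\bibitem{FHT} J. Friedman, T. Hastie, and R. Tibshirani. A note on the group lasso and a sparse group lasso. arXiv:1001.0736, 2010.
\bibitem{George} A. George. Nested dissection of a regular finite element mesh. \emph{SIAM Journal on Numerical Analysis}, 10, 1973.
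\bibitem{GS} Y. Gu and Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033, 2022.
\bibitem{JLSZ} S. Jiang, L. Li, A. Sidford, and C. Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.
\bibitem{LSW} Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.
\bibitem{LPT} Y. P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
\bibitem{NFGS} E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. GAP safe screening rules for sparse-group Lasso. In \emph{NIPS}, 2016.
\bibitem{NN} J. Nelson and H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. In \emph{FOCS}, 2013.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
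\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{WFY} J. Wang, W. Fan, and J. Ye. Fused Lasso screening rules via the monotonicity of subdifferentials. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 37, 2015.
\bibitem{WY14} J. Wang and J. Ye. Two-layer feature reduction for sparse-group Lasso via decomposition of convex sets. arXiv:1410.4210, 2014.
\bibitem{WY15} J. Wang and J. Ye. Multi-layer feature reduction for tree structured group Lasso via hierarchical projection. In \emph{NIPS}, 2015.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\end{thebibliography}}

\appendix
\section{Layouts from Tree Decompositions}\label{app}

The following is the standard construction by balanced separators.

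\begin{lemma}\label{lem:layout}
Join two columns of $C$ when their supports intersect. From a tree decomposition of this graph with width $\tau\ge1$ and $O(n)$ bags, a layout of width $O(\tau\log n)$ can be computed in time $n(\tau\log n)^{O(1)}$.
\end{lemma}

\begin{proof}
The columns that are nonzero in row $j$ form a clique, so they lie in a common bag. Attach to it a new leaf bag that holds these columns and represents $j$. By duplicating bags, make every degree at most three.

A tree of degree at most three with at least two marked leaves has an edge with at least a third of those leaves on each side. Remove such an edge and recurse on both sides. The recursion tree is a layout of height $O(\log n)$.

A column assigned to an internal node has nonzero rows on both sides of the removed edge. It therefore belongs to the bags at both ends of that edge. A column assigned to a leaf belongs to the bag of that row. So each node is assigned at most $\tau+1$ columns.
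\end{proof}

\end{document}
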